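\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\frisk}{f_{\alpha,\gamma}}
\newcommand{\grisk}{g_{\alpha,\gamma}}
\allowdisplaybreaks

\begin{document}

\title{\textsc{FedeRage} in One Lemma: A Short Convergence\\
Proof for Agnostic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In agnostic federated learning, the server averages the models that reach it without knowing how clients come to participate. Rahimi and Kalogerias proved that, for convex nonsmooth losses, Federated Averaging (FedAvg) then minimizes a participation-weighted objective at rate $\mathcal{O}(1/\sqrt{T})$, and that its risk-averse version \textsc{FedeRage} has rate $\mathcal{O}(\kappa/\sqrt{T})$, where $\kappa$ measures risk aversion. We give a shorter, self-contained proof of both theorems. It has one lemma, which concerns a single step of a single client: a potential that depends on the step length remaining until the next communication does not increase in expectation. The usual estimate of client drift is not needed, and neither is a variance bound or a separate Lipschitz constant. The risk-averse theorem follows from the risk-neutral one by substitution. The bounds are explicit and hold for every step size, every number of local steps, and every participation law, including those of variable size.
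\end{abstract}

\begin{IEEEkeywords}
Federated learning, partial participation, conditional value-at-risk, subgradient method, potential function.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{ederated} Averaging (FedAvg)~\cite{FedAvg} trains a common model in rounds. In each round, every client takes several stochastic subgradient steps on its own data, and the server averages the results that it receives. In the \emph{Random Access Model} (RAM)~\cite{RAM,FedeRage}, the set of clients heard by the server is random and its law is unknown. \textsc{FedeRage}~\cite{FedeRage} runs the same protocol on a mixture of the mean loss and its \emph{Conditional Value-at-Risk} (CVaR). The main theorem of Rahimi and Kalogerias~\cite[Thm.~2]{FedeRage} bounds its expected error after $T$ rounds by $\mathcal{O}(\kappa/\sqrt{T})$. Here $\kappa=1-\gamma+\gamma/\alpha$, where $\alpha$ is the CVaR level and $\gamma$ the mixing weight.

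The obstacle in proving such a bound is that each client makes progress on its own loss at its own iterate. These quantities add up to the global objective only when the iterates coincide. The customary remedy is to bound the \emph{client drift}, that is, how far the iterates separate during a round, and to pay for moving them back to a common point. This paper proves the theorem without that stage.

\subsection{Prior Work}

\noindent\emph{Agnostic participation.} The RAM and a CVaR-based federated method were proposed in~\cite{RAM}. The bias caused by unknown participation is also studied in~\cite{WangJi}. The risk-neutral rate considered here was announced in~\cite{Agnostic} and proved in~\cite{FedeRage}. That proof rests on five auxiliary results~\cite[Lemmas~1--4, Cor.~1]{FedeRage}: a variance bound, a one-step inequality, a bound on the distance between two clients at two times, its counterpart for loss values, and a Jensen inequality for the server. The argument is then repeated for \textsc{FedeRage} with three new constants. We keep the Jensen step and the weights that make it work, both of which come from~\cite{Agnostic,FedeRage}.

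\noindent\emph{Local and incremental methods.} Pairing a progress lemma with a drift lemma is also the standard approach for smooth losses~\cite{FieldGuide}. For nonsmooth losses, the closest tool is the cycle inequality for incremental subgradient methods, due to Nedi\'c and Bertsekas~\cite[Lemma~2.1]{NB} and, with noise, to Ram, Nedi\'c, and Veeravalli~\cite[Lemma~3.1]{RNV}. It says that many short steps obey the same kind of bound as one long step, and our per-round inequality~\eqref{eq:round} has this form. Combining it with the Jensen step is the shortest route to the theorem that we can assemble from the literature. Its proof, however, contains a drift argument too. It bounds the distance from each inner iterate to the start of the cycle, converts these distances to loss values, and evaluates the resulting double sum.

\noindent\emph{Potential functions.} Combinations of a squared distance and an optimality gap are a classical device for first-order methods; see~\cite{BG,TB}. In the template of~\cite{BG}, the gap has a nonnegative coefficient. In ours, the coefficient is negative and reaches zero at the moment of communication. We have not found this choice in earlier analyses of federated methods.

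\subsection{Motivation for a New Proof}

Clients need to be compared at only two moments in a round. At the start, they all hold the same point. At the end, the server averages them, and convexity of the squared distance handles this however far apart they are. It is therefore enough to find a quantity that each client can carry on its own from the first moment to the second.

\vspace{2pt}
\noindent\textbf{\textit{Contributions---}}The algorithms and rates are those of~\cite{FedeRage}. What we add is the argument:
\begin{itemize}
\item \emph{One lemma.} A one-step potential inequality replaces the variance, progress, and divergence estimates. No distance between clients, and no displacement over several steps, is ever bounded.
\item \emph{Risk aversion by substitution.} The mean--CVaR loss is a maximum of two convex functions. This makes \textsc{FedeRage} an instance of FedAvg, with one constant to compute.
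\end{itemize}

\noindent\textbf{Paper organization.} Section~\ref{sec:problem} recalls the model and the two algorithms. Section~\ref{sec:approach} defines the potential, Section~\ref{sec:convergence} contains the whole proof, and Section~\ref{sec:conclusion} closes the paper.

\section{Problem Definition}\label{sec:problem}

Let $\Theta\subseteq\mathbb{R}^d$ be convex. Let $\cC\subseteq\Theta$ be nonempty, convex, and compact, with Euclidean projection $\Pi_\cC$. Client $i\in[N]$ draws mini-batches $\xi$ of its finite dataset from a law $\cQ_i$; in~\cite{FedeRage}, this is the uniform law on batches of a given size. We write $f(\theta;\xi)$ for the mini-batch loss and $f_i(\theta):=\E_{\xi\sim\cQ_i}f(\theta;\xi)$ for the client loss. All expectations in this paper are finite sums.

\subsection{The RAM and Agnostic FedAvg}

The RAM is an arbitrary law $\cR$ on the nonempty subsets of $[N]$. It induces the weights and the objective
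\begin{equation}\label{eq:p}
\boxed{\;p_i:=\E_{S\sim\cR}\bigg[\frac{\mathbf{1}\{i\in S\}}{|S|}\bigg],
\qquad f:=\sum_{i=1}^N p_if_i.\;}
\end{equation}
The weights are nonnegative and sum to one.

Agnostic FedAvg starts from a fixed $\hat\theta^0\in\Theta$. In round $s=1,2,\dots$, each client $i$ starts at $\hat\theta^{s-1}$ and takes $K\ge1$ steps
\begin{equation}\label{eq:step}
\theta\ \mapsto\ \theta^+:=\Pi_\cC\big(\theta-\eta\nabla f(\theta;\xi)\big),
\qquad \xi\sim\cQ_i,
\end{equation}
ending at a point $\theta_i^s$. The server hears from a set $S^s\sim\cR$. The new checkpoint, and the output after $T$ rounds, are
\begin{equation}\label{eq:server}
\hat\theta^s:=\frac{1}{|S^s|}\sum_{i\in S^s}\theta_i^s,
\qquad
\bar\theta:=\frac1T\sum_{s=1}^T\hat\theta^s .
\end{equation}
All mini-batches and sets are drawn independently.

In~\cite{FedeRage}, a round lasts $H$ time steps and $\hat\theta^s$ is denoted by $\hat\theta^{sH}$. The text there takes $K=H$, while the pseudocode spends one time step on communication, so that $K=H-1$ (which requires $H\ge2$). We cover both conventions.

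\subsection{The Mean--CVaR Objective and \textsc{FedeRage}}

Fix $\alpha\in(0,1]$, $\gamma\in[0,1]$, and a nonempty compact interval $\cB$. Put $\kappa:=1-\gamma+\gamma/\alpha\ge1$. For $u=(\theta,\beta)$, the variational formula for CVaR~\cite{RU} leads to the loss and the objective
\begin{align*}
\grisk(u;\xi)&:=(1-\gamma)f(\theta;\xi)
+\gamma\Big[\beta+\tfrac1\alpha\big(f(\theta;\xi)-\beta\big)_+\Big],\\
\frisk(u)&:=\sum_{i=1}^Np_i\,\E_{\xi\sim\cQ_i}\,\grisk(u;\xi).
\end{align*}
\textsc{FedeRage} follows the protocol above on pairs $u$, with the local step
\begin{equation}\label{eq:riskstep}
\begin{aligned}
u^+&:=\Pi_{\cC\times\cB}\Big(u-\eta\,\big(w\nabla f(\theta;\xi),\,1-w\big)\Big),\\
w&:=1-\gamma+\tfrac{\gamma}{\alpha}\,\mathbf{1}\{f(\theta;\xi)\ge\beta\}.
\end{aligned}
\end{equation}
Its output $\bar u=(\bar\theta,\bar\beta)$ is the average of checkpoints $1,\dots,T$, as in~\eqref{eq:server}.

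\section{Proposed Approach: A Look-Ahead Potential}\label{sec:approach}

Let $\theta^*$ minimize $f$ over $\cC$, and let $G^2$ bound the second moment of the stochastic subgradients. For client $i$ and $a\ge0$, define
\begin{equation}\label{eq:potential}
\boxed{\;\Phi_i(\theta,a):=\|\theta-\theta^*\|^2-2a\,\Delta_i(\theta)+a^2G^2,\;}
\end{equation}
where $\Delta_i(\theta):=f_i(\theta)-f_i(\theta^*)$ may have either sign. The variable $a$ is the total step length that the client has left in the current round. Thus $\Phi_i(\theta,a)$ is the textbook bound on the mean squared distance to $\theta^*$ that would result from spending all of it in one step.

At the end of a round, $a=0$, and the potential is the squared distance, which behaves well under averaging. At the start, $a=K\eta$ and all clients share one point, so the weighted sum of the $\Delta_i$ is the global optimality gap. We show next that the potential does not increase in expectation in between.

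\section{Convergence for Convex Losses}\label{sec:convergence}

The following hypotheses are implied by Assumptions~1 and~2 of~\cite{FedeRage}.

\begin{assumption}[\textbf{Convexity}]\label{as:convex}
For every $\xi$, the function $f(\cdot;\xi)$ is convex on $\Theta$, and $\nabla f(\cdot;\xi)$ is a fixed selection of its subgradients.
\end{assumption}

\begin{assumption}[\textbf{Bounded Second Moment}]\label{as:moment}
For all $i\in[N]$ and $\theta\in\cC$, we have $\E_{\xi\sim\cQ_i}\|\nabla f(\theta;\xi)\|^2\le G^2$.
\end{assumption}

The only outside facts we use are the Jensen and Cauchy--Schwarz inequalities and the nonexpansiveness of projection onto a closed convex set.

\subsection{Preliminary Lemma}

\begin{lemma}[\textbf{Look-Ahead Inequality}]\label{lem:main}
Let Assumptions~\ref{as:convex} and~\ref{as:moment} hold. For every $\theta\in\cC$, $a\ge0$, and $\eta>0$, the step~\eqref{eq:step} of client $i$ satisfies
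\[
\E\,\Phi_i(\theta^+,a)\le\Phi_i(\theta,a+\eta).
\]
\end{lemma}

\begin{proof}
Put $v:=\nabla f(\theta;\xi)$. Averaging the subgradient inequality over $\xi$ shows that $\E v$ is a subgradient of $f_i$ at $\theta$. Also, $\|\E v\|\le\E\|v\|\le G$. Since $\Pi_\cC$ is nonexpansive and fixes $\theta^*$,
\begin{align}
\E\|\theta^+-\theta^*\|^2
&\le\|\theta-\theta^*\|^2-2\eta\langle\E v,\theta-\theta^*\rangle+\eta^2G^2\nonumber\\
&\le\|\theta-\theta^*\|^2-2\eta\,\Delta_i(\theta)+\eta^2G^2.\label{eq:distance}
\end{align}
It also fixes $\theta$, so $\|\theta-\theta^+\|\le\eta\|v\|$ and
\begin{align}
-\E\,\Delta_i(\theta^+)
&\le-\Delta_i(\theta)+\E\langle\E v,\theta-\theta^+\rangle\nonumber\\
&\le-\Delta_i(\theta)+\eta G^2.\label{eq:value}
\end{align}
Add $2a$ times~\eqref{eq:value} to~\eqref{eq:distance}, and add $a^2G^2$ to both sides. Since $\eta^2+2a\eta+a^2=(a+\eta)^2$, the result is the claim.
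\end{proof}

\subsection{The Risk-Neutral Case}

\begin{theorem}[\textbf{Convergence of Agnostic FedAvg}]\label{thm:neutral}
Let Assumptions~\ref{as:convex} and~\ref{as:moment} hold, and let $D_\cC$ be the diameter of $\cC$. For every $\cR$, every $\eta>0$, and all $K,T\ge1$,
\[
\boxed{\;\E f(\bar\theta)-f(\theta^*)\le\frac{D_\cC^2}{2\eta KT}+\frac{\eta KG^2}{2}.\;}
\]
\end{theorem}

\begin{proof}
For the analysis, let the algorithm run for $T+1$ rounds. Fix $1\le s\le T$. The checkpoint $\hat\theta^s$ is an average of projected points, so it lies in $\cC$. We have
\begin{align}
\E\|\hat\theta^{s+1}-\theta^*\|^2
&\le\E\sum_{i=1}^N\frac{\mathbf{1}\{i\in S^{s+1}\}}{|S^{s+1}|}\,
\|\theta_i^{s+1}-\theta^*\|^2\nonumber\\
&=\sum_{i=1}^Np_i\,\E\,\Phi_i(\theta_i^{s+1},0)\nonumber\\
&\le\sum_{i=1}^Np_i\,\E\,\Phi_i(\hat\theta^s,K\eta)\nonumber\\
&=\E\|\hat\theta^s-\theta^*\|^2+(K\eta G)^2\nonumber\\
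&\qquad-2K\eta\,\E\big[f(\hat\theta^s)-f(\theta^*)\big].\label{eq:round}
\end{align}
The first step is Jensen's inequality. The second uses~\eqref{eq:p} and the independence of $S^{s+1}$ from the points $\theta_i^{s+1}$. The third applies Lemma~\ref{lem:main}, conditionally on the past, to the local steps $k=K,\dots,1$ with $a=(K-k)\eta$. The last is the definition of $\Phi_i$ and $f$.

Summing~\eqref{eq:round} over $s$ and using $\|\hat\theta^1-\theta^*\|\le D_\cC$ gives
\[
2K\eta\sum_{s=1}^T\E\big[f(\hat\theta^s)-f(\theta^*)\big]\le D_\cC^2+T(K\eta G)^2 .
\]
Divide by $2K\eta T$ and use the convexity of $f$.
\end{proof}

For fixed $H$ and $\eta$ of order $1/\sqrt{TH}$, this is the $\mathcal{O}(1/\sqrt T)$ rate of~\cite[Thm.~1]{FedeRage}.

\subsection{Extension to \textsc{FedeRage}}

\begin{theorem}[\textbf{Convergence of \textsc{FedeRage}}]\label{thm:risk}
Let Assumptions~\ref{as:convex} and~\ref{as:moment} hold. Let $D$ be the diameter of $\cC\times\cB$, and let $u^*$ minimize $\frisk$ over this set. For every $\cR$, every $\eta>0$, and all $K,T\ge1$,
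\begin{equation}\label{eq:risk}
\E\frisk(\bar u)-\frisk(u^*)\le\frac{D^2}{2\eta KT}+\frac{\eta K\kappa^2(G^2+1)}{2}.
\end{equation}
In particular, if $K\in\{H-1,H\}$ and $\eta=c/(\kappa\sqrt{TH})$ with $c>0$, the expected error is at most
\begin{equation}\label{eq:rate}
\boxed{\;\bigg(\frac{D^2}{c\sqrt H}+\frac{c\sqrt H\,(G^2+1)}{2}\bigg)
\frac{1-\gamma+\gamma/\alpha}{\sqrt T}.\;}
\end{equation}
\end{theorem}

\begin{proof}
Writing $x_+=\max\{0,x\}$ in the definition of $\grisk$ gives
\[
\grisk(u;\xi)=\max_{w\in\{1-\gamma,\,\kappa\}}\big\{wf(\theta;\xi)+(1-w)\beta\big\},
\]
and the weight $w$ in~\eqref{eq:riskstep} attains the maximum. Both branches are convex in $u$, because $w\ge0$. Hence $\grisk(\cdot;\xi)$ is convex, and the subgradient $(w\nabla f(\theta;\xi),1-w)$ of the active branch is a subgradient of the maximum. Since $w$ and $|1-w|$ are at most $\kappa$, its second moment is at most $\kappa^2(G^2+1)$.

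Thus \textsc{FedeRage} is agnostic FedAvg for the losses $\grisk$ on $\Theta\times\mathbb{R}$ with constraint set $\cC\times\cB$, and Theorem~\ref{thm:neutral} gives~\eqref{eq:risk}. Substituting $\eta$ and using $H/2\le K\le H$ gives~\eqref{eq:rate}.
\end{proof}

With $H$ fixed, as it is in~\cite{FedeRage}, the bound~\eqref{eq:rate} is the statement of~\cite[Thm.~2]{FedeRage}, for the same algorithm, output, and step size. The proof of that theorem is now complete. The two remarks below are not needed for it.

\begin{remark}[\textbf{Finer Constants}]
The proof of~\cite[Thm.~1]{FedeRage} passes through the explicit bound
\[
\frac{\|\hat\theta^0-\theta^*\|^2}{2\eta HT}+\eta(\sigma^2+G^2)+4\eta\ell GH,
\]
where $\sigma^2$ is a variance bound, $\ell$ is a Lipschitz constant of the $f_i$ on $\cC$, and implicitly $\hat\theta^0\in\cC$. The potential recovers this as well. Given $\ell$, the term $\eta G^2$ in~\eqref{eq:value} may be replaced by $\eta\ell G$. Lemma~\ref{lem:main} then holds with $a^2G^2$ in~\eqref{eq:potential} replaced by
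\[
q(a):=a\eta G^2+a(a-\eta)\ell G,
\]
because $q(a+\eta)-q(a)=\eta^2G^2+2a\eta\ell G$. As $q(0)=0$, inequality~\eqref{eq:round} holds for $s=0,\dots,T$ with $q(K\eta)$ in place of $(K\eta G)^2$. Sum over this range, discard the nonnegative gap at $s=0$, and use $T+1\le2T$. The expected error is then at most
\[
\frac{\|\hat\theta^0-\theta^*\|^2}{2\eta KT}+\eta G^2+\eta\ell G(K-1).
\]
For $K=H$, no term exceeds its counterpart above. The bound passes to \textsc{FedeRage} by the same substitution as before.
\end{remark}

\begin{remark}[\textbf{Separate Step Sizes}]
Theorem~2 of~\cite{FedeRage} has a single step size, but the pseudocode there allows $\eta_\theta\ne\eta_\beta$. To cover this case, put $r:=\sqrt{\eta_\beta/\eta_\theta}$ and $\beta=rb$. In the variables $(\theta,b)$, the local step has size $\eta_\theta$ and uses the subgradient $(w\nabla f(\theta;\xi),r(1-w))$. Hence~\eqref{eq:risk} holds with $\eta=\eta_\theta$, with $G^2+r^2$ in place of $G^2+1$, and with $D$ the diameter of $\cC\times r^{-1}\cB$.
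\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

The convergence theorems for agnostic FedAvg and \textsc{FedeRage} follow from a one-step potential inequality, Jensen's inequality, and a telescoping sum. The losses of different clients are added only at the checkpoints, where all clients agree, so their trajectories never have to be compared.

\vspace{2pt}
\noindent\textbf{Future Directions---}Like the analysis in~\cite{FedeRage}, this proof ignores the reduction in variance obtained by averaging many clients. It would be useful to know whether a potential of the same kind captures that gain for smooth losses.

\end{document}
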